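# A SANOV THEOREM FOR SUBSAMPLING, AND SIZE CORRECTION BY ITERATED m OUT OF n RESAMPLING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Resampling fewer than $n$ observations is consistent at a fixed distribution under very weak conditions, yet its confidence limits can undercover badly near a nonregular point. We show that a second level of resampling can supply the correction that is usually derived by hand. Split an i.i.d. sample from $F$ into $B$ blocks of size $M$, and subsample a statistic of $\ell$ observations within each block. If $B\to\infty$ and $(\ell/M)^2\log B\to0$ then, uniformly over all statistics and all $F$, the $B$ estimates trace out the laws of the statistic over a Kullback–Leibler ball about $F$, of radius asymptotic to $M^{-1}\log B$. The largest of the $B$ critical values therefore estimates a least favourable one. Given suitable sizes, negligible centring error and continuous limit laws, the resulting confidence limit is asymptotically valid along every sequence, within divergence $O(n^{-1})$ of a fixed distribution, along which the root converges in law. It is uniformly valid in a general class of models whose drifting parameters can be moved by such perturbations. These include smooth function models with nondegenerate critical points, bounded fourth moments and uniformly nonsingular covariance, where nothing is lost to first order at regular points. All our coverage results are of first order.

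*Key words and phrases:* bootstrap iteration, large deviations, least favourable critical value, smooth function model, subsampling, uniform validity.

## 1. Introduction

The attraction of resampling $m=o(n)$ observations is that so little has to be known. Politis and Romano (1994) showed that sampling without replacement, or subsampling, is consistent essentially whenever the root has a limit law. Shao (1994) and Bickel, Götze and van Zwet (1997) treat sampling with replacement. Cheung, Lee and Young (2005) asked what iteration can add. For a smooth function of a mean with vanishing gradient, they reduced the coverage error from $O(n^{-1/2})$ to $O(n^{-2/3})$ by matching the resample sizes at two levels. Their limits presuppose that the gradient vanishes, and they left open how to resample when the regime is unknown.

A basic obstacle lies in the passage between the regimes. If the mean is at distance of order $n^{-1/2}$ from a critical point, the displacement affects the estimator, but resamples of size $m$ cannot see it. Andrews and Guggenberger (2010) showed that this mechanism gives subsampling and the m out of n bootstrap the wrong asymptotic size in many nonregular problems. Romano and Shaikh (2012) give conditions under which the failure does not occur.

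The usual remedies need the kind of knowledge that resampling was meant to spare us. Andrews and Guggenberger (2009) and McCloskey (2017) identify the local parameter, derive the family of limit laws, and maximize over it. The hybrid method of the former paper needs a known critical value for the regular regime, and does not always have correct size. Berger and Boos (1994), Dufour (2006) and Xiong (2017) maximize over a specified set of parameter values. Bei and Navjeevan (2026) obtain uniformly valid intervals near a vanishing gradient by a construction tailored to that problem. The method of Kuchibhotla, Balakrishnan and Wasserman (2024) needs a bound on the median bias, which its adaptive version estimates by subsampling.

We show that the family of local laws can itself be estimated by iterated resampling, with no local parameter specified. In the expansions of Cheung, Lee and Young, a first-level resample acts as a small perturbation of the population, and produces an error term that they cancel. We put these perturbations to use. Among many first-level samples, a few resemble samples from neighbouring distributions, and subsampling within them estimates the law of the root under those neighbours. We then take the worst case over the first level, instead of an average.

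The main difficulty is to show that the extreme first-level samples produce nothing else, so that their maximum is not driven by noise. Our main theorem establishes this for an arbitrary measurable statistic. It is a finite-sample version of Sanov's theorem for U-statistics of growing order, with constants that depend on neither the kernel nor the distribution.

Large deviation principles for kernels of fixed order are known; see Eichelsbacher and Löwe (1995). The nonlinear theory of Chatterjee and Dembo (2016) imposes smoothness and complexity conditions, which an arbitrary statistic need not satisfy. Our proof borrows the device of conditioning on some coordinates to make others nearly independent. It is known as correlation rounding (Raghavendra and Tan (2012), Jain, Koehler and Risteski (2019)), and also yields finite de Finetti theorems (Berta, Gavalakis and Kontoyiannis (2023)). Our description of the collection of block estimates is in the spirit of the laws of Erdős and Rényi (1970) and Deheuvels (1991) for increments of partial sums.

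Section 2 sets out the problem and Section 3 defines the confidence limit. Section 4 contains the general theory. Section 5 applies it to smooth function models, and Section 6 derives a test of regularity. Section 7 discusses limitations. Proofs are in the Appendix.

## 2. Problem Setting

Let $X_1,\ldots,X_n$ be independent observations from a distribution $F$ on a standard Borel space. For each $k$ we are given an estimator $\hat\theta_k$ of a real parameter $\theta(F)$ and a scale $\hat s_k>0$, both measurable functions of $k$ observations. The scale may be a standard error or a constant such as $k^{-1/2}$. For a distribution $P$, write

$$H_{k,P}(x)=P^k\{(\hat\theta_k-\theta(P))/\hat s_k\le x\}$$

for the distribution function of the root. We consider lower confidence limits $\hat\theta_n-\hat s_nc$ of nominal level $\alpha\in(0,1)$. Upper limits follow by a change of sign.

We write $\|\cdot\|$ for the supremum norm, $G^{-1}(\beta)=\inf\{x:G(x)\ge\beta\}$ for quantiles, and $\Phi$ for the standard normal distribution function. The Kullback–Leibler divergence is $D(P\|F)=\int\log(dP/dF)\,dP$, and is infinite unless $P\ll F$. The local alternatives of a smooth parametric family typically satisfy $D(F_n\|F)=O(n^{-1})$, and this condition implies that $F_n^n$ is contiguous to $F^n$.

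Our leading example is the smooth function model. Here $F$ is $d$-variate with mean $\mu$ and covariance matrix $\Sigma$, and

$$\theta=g(\mu),\qquad \hat\theta_k=g(\bar X_k),\qquad \hat s_k^2=k^{-1}\nabla g(\bar X_k)^T\hat\Sigma_k\nabla g(\bar X_k),\tag{1}$$

where $\hat\Sigma_k$ is the sample covariance matrix. We put $\hat s_k=k^{-1}$ if the last expression vanishes.

Suppose that $\nabla g(\mu)=0$ and that $A=\nabla^2g(\mu)$ is nonsingular. Under local alternatives with means $\mu+n^{-1/2}h$, the root converges in law to

$$W_h=\frac{h^TAZ+Z^TAZ/2}{\{(h+Z)^TA\Sigma A(h+Z)\}^{1/2}},\qquad Z\sim N(0,\Sigma).\tag{2}$$

Its distribution function $J_h$ tends to $\Phi$ as $|h|\to\infty$. If $A$ is negative definite, then $W_0<0$. By contiguity, any critical value that is consistent at $F$ for $J_0^{-1}(\alpha)$ then gives limiting coverage below $1/2$ for large $|h|$, whatever the nominal level. With the root $n(\hat\theta_n-\theta)$, any critical value converging in probability at $F$ to a constant gives a limiting coverage that tends to $1/2$ as $|h|\to\infty$. Greater accuracy at the critical point itself therefore cannot repair the coverage nearby.

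## 3. An Iterated Confidence Limit

Choose integers $m\le\ell\le M$ and $B$, with $BM\le n$. The first-level samples are $B$ disjoint blocks of the data, each of size $M$. At the second level we draw $\ell$ observations from a block, without replacement, and compute

$$S(x_1,\ldots,x_\ell)=\frac{\hat\theta_m(x_1,\ldots,x_m)-\hat\theta_\ell(x_1,\ldots,x_\ell)}{\hat s_m(x_1,\ldots,x_m)}.\tag{3}$$

This is the root at sample size $m$, with $\hat\theta_\ell$ in place of the parameter. The second-level distribution for a block $y=(y_1,\ldots,y_M)$ is

$$\hat G(x;y)=\frac{(M-\ell)!}{M!}\sum\mathbf 1\{S(y_{i_1},\ldots,y_{i_\ell})\le x\},\tag{4}$$

the sum being over ordered $\ell$-tuples of distinct indices. Denote its value on the $b$th block by $\hat G_b$, and define

$$\hat c_n=\max_{1\le b\le B}\hat G_b^{-1}(\alpha),\qquad L_n(\alpha)=\hat\theta_n-\hat s_n\hat c_n.\tag{5}$$

The estimator and scale in (5) use the whole sample. Put $r=M^{-1}\log B$. We require that

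$$m\to\infty,\qquad \ell/m\to\infty,\qquad mr\to\infty,\qquad (\ell/M)^2\log B\to0,\tag{6}$$

and for some results also that

$$\ell r=o(\log m).\tag{7}$$

Both conditions hold if $B=M=\lfloor n^{1/2}\rfloor$, $\ell=\lceil M(\log n)^{-2/3}\rceil$ and $m=\lceil M(\log n)^{-5/6}\rceil$. This choice does not depend on the problem.

In computation, (4) may be replaced by an average over $C$ independently chosen tuples. If $C/\log B\to\infty$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that the error is $o_p(1)$ uniformly in $x$ and $b$, and our asymptotic results are unaffected.

## 4. Theory

### 4.1. What the second level estimates

In this subsection $S$ is any real measurable function of $\ell$ observations, not necessarily of the form (3). Define

$$G_P(x)=P^\ell(S\le x),\qquad \mathcal G(\rho)=\{G_P:D(P\|F)\le\rho\}.$$

Distances between distribution functions are taken in the supremum norm.

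**Theorem 1.** *For each $\epsilon\in(0,1)$ there is a $\delta>0$, depending on $\epsilon$ alone, with the following property. For all $S$, $F$, $\ell$, $M$ and $\rho>0$ such that $\ell(1+\ell\rho)\le\delta M$,*

(i) *for every distribution $P$,*
$$F^M\{\|\hat G-G_P\|\le\epsilon\}\ge\tfrac14\exp\{-(1+\epsilon)M\,D(P\|F)\};$$

(ii) $$F^M\{\operatorname{dist}(\hat G,\mathcal G(\rho))>\epsilon\}\le\exp\{-(1-\epsilon)M\rho\}.$$

Part (i) is a standard change of measure. Part (ii) is the substantial half. It says that the cheapest way for a subsampling distribution to deviate is for the sample to imitate an i.i.d. sample from another population. Applying both parts to $B$ blocks gives our central result.

**Theorem 2.** *Suppose that $B\to\infty$ and $(\ell/M)^2\log B\to0$, and let $r=M^{-1}\log B$. For each $\epsilon\in(0,1)$, the following hold with probability tending to one, uniformly in $S$ and $F$:*

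(i) *every member of $\mathcal G((1-\epsilon)r)$ is within $\epsilon$ of one of $\hat G_1,\ldots,\hat G_B$;*

(ii) *each of $\hat G_1,\ldots,\hat G_B$ is within $\epsilon$ of a member of $\mathcal G((1+\epsilon)r)$.*

No limit law, smoothness or moment condition is assumed, and the ball is fully nonparametric. The restriction on the number of blocks cannot be relaxed when $M\le\ell^2$.

**Proposition 1.** *Suppose that $B\to\infty$, $2\le\ell\le M\le\ell^2$, and $(\ell/M)^2\log B\ge a$ for a constant $a>0$. There are $\epsilon>0$ and sequences of $S$ and $F$ for which, with probability tending to one, some $\hat G_b$ is at distance at least $\epsilon$ from every $G_P$ with $P\ll F$.*

These results explain (6). The condition $mr\to\infty$ makes the ball contain all local alternatives at sample size $m$. The condition $(\ell/M)^2\log B\to0$ excludes block estimates that correspond to no population in the ball.

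### 4.2. Coverage

From now on $S$ is given by (3). The following is immediate from Theorem 2, and holds equally along subsequences.

**Corollary 1.** *Assume (6), let the data be drawn from any sequence of distributions $F_n$, and fix $x\in\mathbb R$.*

(i) *If $\limsup G_{P_n}(x)<\alpha$ for some sequence with $mD(P_n\|F_n)=O(1)$, then $\mathbb P(\hat c_n>x)\to1$.*

(ii) *If $\liminf G_{P_n}(x)>\alpha$ for every sequence with $D(P_n\|F_n)\le2r$, then $\mathbb P(\hat c_n\le x)\to1$.*

Call a sequence $P_n$ *well centred* if, in sampling from $P_n$,

$$(\hat\theta_\ell-\theta(P_n))/\hat s_m\to0\quad\text{in probability}.\tag{8}$$

This is the usual requirement that the centring error in subsampling be negligible. It holds, for example, if $\hat s_k=k^{-\gamma}$ with $\gamma>0$ and the roots are uniformly tight over the model.

When $\theta$ is defined on the ball concerned, the least favourable critical value at sample size $m$ is

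$$c_m(\rho,\beta)=\sup\{H_{m,P}^{-1}(\beta):D(P\|F)\le\rho\}.$$

**Theorem 3.** *Assume (6) and fix $F$.*

(i) *Let $F_1,F_2,\ldots$ satisfy $kD(F_k\|F)=O(1)$. Suppose that $H_{k,F_k}$ converges weakly to a distribution function $J$ that is continuous at $J^{-1}(\alpha)$, and that the sequence $P_n=F_m$ is well centred. Then*
$$\liminf_{n\to\infty}\mathbb P_{F_n}\{\theta(F_n)\ge L_n(\alpha)\}\ge\alpha.$$

(ii) *Suppose that $\theta$ is defined on $\{P:D(P\|F)\le2r\}$ and that every sequence in these balls is well centred. For $0<\epsilon<\min(\alpha,1-\alpha)$, with probability tending to one under $F$,*
$$c_m((1-\epsilon)r,\alpha-\epsilon)-\epsilon\ \le\ \hat c_n\ \le\ c_m((1+\epsilon)r,\alpha+\epsilon)+\epsilon.$$

(iii) *Assume also (7). Let $\psi(X_1)$ have mean zero, variance $\sigma^2>0$ and finite fourth moment under $F$. Suppose that for each $\epsilon>0$ there is a $\tau>0$ such that*
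$$F^k\Big\{\Big|k^{1/2}(\hat\theta_k-\theta(F))-k^{-1/2}\sum_{i=1}^k\psi(X_i)\Big|+|k^{1/2}\hat s_k-\sigma|>\epsilon\Big\}=O(k^{-\tau}).\tag{9}$$
*Then $\max_b\|\hat G_b-\Phi\|\to0$ and $\hat c_n\to\Phi^{-1}(\alpha)$ in probability under $F$.*

Part (i) is an analogue of the Politis–Romano theorem in which the fixed distribution is replaced by an arbitrary local sequence. As Section 2 shows, it is false for the non-iterated method. Part (ii) identifies the correction as the least favourable one. Part (iii) shows that the correction disappears for asymptotically linear estimators satisfying (9).

For uniformity over a whole model we use a framework like that of Andrews and Guggenberger (2010). Let $\mathcal F_0\subseteq\mathcal F$ be classes of distributions. Suppose that there are an exponent $\gamma>0$, a map $\kappa:\mathcal F\to\mathbb R^p$ and a map $\nu$ from $\mathcal F$ to a compact metric space, with the following properties. Here $k_n\to\infty$ is an arbitrary sequence of integers.

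(C1) If $P_n\in\mathcal F$, $k_n^\gamma\kappa(P_n)\to h\in[-\infty,\infty]^p$ and $\nu(P_n)\to e$, then $H_{k_n,P_n}$ converges weakly to a distribution function $J_{h,e}$, which is continuous at its $\alpha$ quantile.

(C2) Every sequence in $\mathcal F$ is well centred.

(C3) Let $F_n\in\mathcal F_0$ and $v\in\mathbb R^p$ be such that, for each $i$, either $v_i=0$ or $v_i\kappa_i(F_n)>0$ for all large $n$. Then there are $P_n\in\mathcal F$ such that $k_nD(P_n\|F_n)=O(1)$, $k_n^\gamma\{\kappa(P_n)-\kappa(F_n)\}\to v$, and the distance between $\nu(P_n)$ and $\nu(F_n)$ tends to zero.

Condition (C1) is the customary description of limit laws under drift. Condition (C3) says that a local perturbation can move the drifting parameter away from its singular value.

**Theorem 4.** *Under (6) and (C1)–(C3),*
$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal F_0}\mathbb P_F\{\theta(F)\ge L_n(\alpha)\}\ge\alpha.$$

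None of $\gamma$, $\kappa$, $\nu$ and $J_{h,e}$ enters the construction of $L_n(\alpha)$. They need only exist.

For illustration, let $\mathcal F_\Lambda$ be the class of $d$-variate distributions with $\mathbb E|X|^4\le\Lambda$ whose covariance matrices have all eigenvalues at least $\Lambda^{-1}$. Take $\mathcal F_0=\mathcal F_\Lambda$, $\mathcal F=\mathcal F_{2\Lambda}$, $d=2$, $\hat s_k=k^{-1/2}$, $\gamma=1/2$ and $\nu=\Sigma$. Superscripts denote coordinates.

*The larger of two means.* Let $\theta=\max(\mu^{(1)},\mu^{(2)})$, estimated by substitution, and let $\kappa=\mu^{(1)}-\mu^{(2)}$. The root converges to $\max(Z^{(1)}-h^-,Z^{(2)}-h^+)$, where $h^+$ and $h^-$ are the positive and negative parts of $h$.

*Estimation after a preliminary test.* Let $\theta=\mu^{(1)}$, $\kappa=\mu^{(2)}$ and $\hat\theta_k=\bar X_k^{(1)}-\bar X_k^{(2)}\mathbf 1\{|\bar X_k^{(2)}|\le2k^{-1/2}\}$. The root converges to $Z^{(1)}-(h+Z^{(2)})\mathbf 1\{|h+Z^{(2)}|\le2\}$, read as $Z^{(1)}$ for infinite $h$.

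In both cases the limit laws are continuous and the roots are uniformly tight, which gives (C1) and (C2). Lemma 3 in the Appendix gives (C3).

## 5. Smooth Function Models

For the model (1) we can also find the limiting critical value and the distance of the limit from the estimator.

**Theorem 5.** *Let $g:\mathbb R^d\to\mathbb R$ be twice continuously differentiable, with $\nabla^2g$ nonsingular wherever $\nabla g=0$. Assume (6) and (7), and let $\mathcal F_\Lambda$ be nonempty.*

(i) *We have $\liminf_n\inf_{F\in\mathcal F_\Lambda}\mathbb P_F\{g(\mu)\ge L_n(\alpha)\}\ge\alpha$.*

(ii) *Uniformly over $\mathcal F_\Lambda$,*
$$\hat\theta_n-L_n(\alpha)=O_p\big(n^{-1/2}|\nabla g(\mu)|+n^{-1}\big).$$

(iii) *At each $F\in\mathcal F_\Lambda$ with $\nabla g(\mu)\ne0$, $\hat c_n\to\Phi^{-1}(\alpha)$ in probability, and the coverage tends to $\alpha$.*

(iv) *At each $F\in\mathcal F_\Lambda$ with $\nabla g(\mu)=0$, $\hat c_n$ converges in probability to the finite constant $c^*=\sup_hJ_h^{-1}(\alpha)$. If $F_n\in\mathcal F_{2\Lambda}$ has mean $\mu+n^{-1/2}(h+o(1))$ and $nD(F_n\|F)=O(1)$, the coverage under $F_n$ tends to $J_h(c^*)$. Every $h\in\mathbb R^d$ arises in this way, and $\inf_hJ_h(c^*)=\alpha$.*

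Thus one scheme is valid in both regimes and throughout the transition between them, at saddle points as well as extrema. Neither Cramér's condition nor a preliminary test is needed. By (iv), no constant smaller than $c^*$ would give validity near the critical point.

## 6. Use in Testing Regularity

Cheung, Lee and Young (2005) consider a test of whether the gradient vanishes, as a guide to the choice of bootstrap. Beran (1997) connects bootstrap consistency with local constancy of the limit law, and proposes diagnostic plots. Theorem 2 suggests a diagnostic that is available for any root, namely

$$\Delta_n=\max_{b,b'}\|\hat G_b-\hat G_{b'}\|.$$

**Corollary 2.** *Assume (6) and (7), and let the data be drawn from $F$.*

(i) *Under the conditions of Theorem 3(iii), $\Delta_n=o_p(1)$. If instead two sequences as in Theorem 3(i) have continuous limits $J$ and $J'$, then $\Delta_n\ge\|J-J'\|-o_p(1)$.*

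(ii) *Under the conditions of Theorem 5, with $F\in\mathcal F_\Lambda$, we have $\Delta_n=o_p(1)$ if $\nabla g(\mu)\neq0$, and $\Delta_n\ge a_d-o_p(1)$ if $\nabla g(\mu)=0$, where*
$$a_d=\sup_{x>0}\{\mathbb P(\chi_d^2\le4x^2)-\Phi(x)\}>0.$$

Comparing $\Delta_n$ with $a_d/2$ therefore identifies the regime consistently at each fixed $F$.

## 7. Conclusion

One level of subsampling estimates the law of a statistic under the sampled distribution. Two levels, with sizes as in Theorem 2, estimate its laws under all nearby distributions, and this is the information required for size correction.

The scheme has limitations. Our coverage results are of first order, so they do not extend the higher-order accuracy obtained by Cheung, Lee and Young at a critical point to both regimes. At a nonregular point the limit is in general conservative. It is minimal in the sense of Theorem 5(iv), among constant critical values for the chosen root, and other roots may give shorter intervals. Since $B\le n$, the ratios $M/\ell$ and $\ell/m$ grow at most logarithmically, and very large samples may be needed for the asymptotics to apply. We have not studied finite-sample performance. Finally, the proofs use independence and sampling without replacement, and Theorem 5 does not cover singular Hessians at critical points.

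## Appendix

### A.1. Preliminary results

We use the chain rule and convexity for $D$, and Pinsker's inequality, which bounds total variation distance by $(D/2)^{1/2}$. We also use the variational inequality

$$\mathbb E_Pf\le D(P\|F)+\log\mathbb E_Fe^f,\tag{10}$$

valid for bounded measurable $f$. For an event $E$ with $F(E)>0$, taking $f=\mathbf 1_E\log\{1/F(E)\}$ gives

$$P(E)\log\{1/F(E)\}\le D(P\|F)+\log2.\tag{11}$$

If $\tilde G$ is the empirical distribution function of $k$ independent variables with distribution function $G$, then $\mathbb P(\|\tilde G-G\|>t)\le2e^{-2kt^2}$ (Massart (1990)). Hence

$$\mathbb E\|\tilde G-G\|\le2k^{-1/2}.\tag{12}$$

The first lemma is a counterpart of (12) for a fixed population. The eigenvalue bound in its proof is the known one for Kneser graphs (Lovász (1979)), which we derive by a standard contraction argument.

**Lemma 1.** *Let $q\ge2$ be an integer, $k=q^3$ and $M\ge(k+1)\ell$. Fix $y=(y_1,\ldots,y_M)$, and choose $k$ disjoint ordered $\ell$-tuples of distinct indices uniformly at random. If $\tilde G$ is the empirical distribution function of the $k$ resulting values of $S$, then $\mathbb E\|\tilde G-\hat G(\cdot\,;y)\|\le2/q$.*

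**Proof.** For a function $\varphi$ on the $\ell$-subsets of $\{1,\ldots,M\}$, let $T\varphi(I)$ be the average of $\varphi$ over the $\ell$-subsets disjoint from $I$. The operator $T$ is self-adjoint under the uniform distribution. Let $\operatorname{Lip}(\varphi)$ be the largest change in $\varphi$ caused by exchanging one element of a subset. It vanishes only for constant $\varphi$.

Suppose that $I'$ is obtained from $I$ by replacing $i$ by $j$. The transposition of $i$ and $j$ maps the $\ell$-subsets disjoint from $I$ bijectively to those disjoint from $I'$. It alters only those containing $j$, a proportion $\ell/(M-\ell)$, and alters each by one exchange. Therefore

$$\operatorname{Lip}(T\varphi)\le\frac{\ell}{M-\ell}\operatorname{Lip}(\varphi)\le k^{-1}\operatorname{Lip}(\varphi).$$

It follows that all eigenvalues of $T$ on the functions of mean zero have modulus at most $k^{-1}$.

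Fix $x$, and let $\varphi(I)$ be the average of $\mathbf 1\{S\le x\}$ over the orderings of $I$. Two of the $k$ indicators averaged in $\tilde G(x)$ have covariance $\operatorname{Cov}(\varphi,T\varphi)\le(4k)^{-1}$. So $\tilde G(x)$ has mean $\hat G(x)$ and variance at most $(2k)^{-1}$. The same argument applies to left limits.

By monotonicity, $\|\tilde G-\hat G\|$ is at most $1/q$ plus the largest discrepancy between the values, or the left limits, at the points $\hat G^{-1}(i/q)$, $1\le i<q$. There are fewer than $2q$ such discrepancies, so their maximum has mean at most $\{2q/(2k)\}^{1/2}=1/q$. ∎

**Lemma 2.** *For $\epsilon\in(0,1)$, the set $\mathcal G(\rho)$ contains an $(\epsilon/2)$-net with at most $t^{4/\epsilon}$ members, where $t=\lceil\exp\{4(\ell\rho+1)/\epsilon\}\rceil$.*

**Proof.** The points $x_i=G_F^{-1}(i/t)$, $1\le i<t$, divide the rest of the line into open intervals, each of $G_F$-probability at most $1/t$. By (11), applied to $P^\ell$ and $F^\ell$, each has probability at most $\epsilon/4$ under any $G\in\mathcal G(\rho)$. Two members of $\mathcal G(\rho)$ that share the sequence $\lfloor4G(x_i)/\epsilon\rfloor$, $1\le i<t$, are therefore within $\epsilon/2$ of each other. Such a sequence is nondecreasing. It is determined by the first index, if any, at which it reaches each of the levels $1,\ldots,\lfloor4/\epsilon\rfloor$, so there are at most $t^{4/\epsilon}$ sequences. ∎

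In particular $\mathcal G(\rho)$ is separable, so the distances in Theorems 1 and 2 are measurable.

### A.2. Proof of Theorem 1

For (i), let $k=\lfloor M/\ell\rfloor$. Following Hoeffding (1963), write $\hat G$ as the average, over permutations of the sample, of the empirical distribution function of $S$ on $k$ consecutive groups. By convexity and (12), $\mathbb E_P\|\hat G-G_P\|\le2k^{-1/2}$. If $\delta$ is small enough, the event $E=\{\|\hat G-G_P\|\le\epsilon\}$ therefore has $P^M(E)\ge(1+\epsilon)^{-1}$. We may assume that $D(P\|F)<\infty$. Then $F^M(E)>0$, and (11) gives

$$\log\{1/F^M(E)\}\le(1+\epsilon)\{MD(P\|F)+\log2\},$$

which proves (i).

For (ii), put $\eta=\epsilon/2$, fix an integer $q>8/(\epsilon\eta)$, and let $k=q^3$. Take $\delta$ small enough for (i), and such that

$$k\delta\le\eta,\qquad k(\delta/\eta)^{1/2}<\epsilon\eta/2.\tag{13}$$

Let $E=\{\operatorname{dist}(\hat G,\mathcal G(\rho))>\epsilon\}$, and suppose that $F^M(E)>\exp\{-(1-\epsilon)M\rho\}$. Let $Y=(Y_1,\ldots,Y_M)$ have the conditional law $Q=F^M(\cdot\mid E)$. Since $E$ is invariant under permutations, $Y$ is exchangeable. Moreover,

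$$D(Q\|F^M)=\log\{1/F^M(E)\}\le(1-\eta)^2M\rho.$$

All expectations in the rest of this proof are under $Q$.

*Step 1: predictive distributions.* For $0\le j<M$, let $P_j$ be the conditional law of $Y_{j+1}$ given $Y_1,\ldots,Y_j$, and let $d_j=\mathbb E\,D(P_j\|F)$. The chain rule gives $\sum_jd_j=D(Q\|F^M)$. By exchangeability, $P_j=\mathbb E(P_{j+1}\mid Y_1,\ldots,Y_j)$, so convexity gives $d_j\le d_{j+1}$. Thus $(M-j)d_j\le D(Q\|F^M)$, and

$$d_j\le(1-\eta)\rho\qquad\text{for }j\le\eta M.\tag{14}$$

*Step 2: a nearly independent stretch.* Put $w=k\ell$ and $N=\lfloor\eta M/w\rfloor$. By (13), $w\le\eta M$, so $N\ge\eta M/(2w)$. The $N$ nonnegative increments $d_{(i+1)w}-d_{iw}$, $0\le i<N$, have sum at most $\rho$. Hence there is a nonrandom $j$, with $j+w\le\eta M$, such that $d_{j+w}-d_j\le\rho/N$.

Let $Q_j$ be the conditional law of $(Y_{j+1},\ldots,Y_{j+w})$ given $Y_1,\ldots,Y_j$. Each of its marginals is $P_j$, so

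$$D(Q_j\|F^w)=D(Q_j\|P_j^w)+wD(P_j\|F).$$

Taking expectations and using the chain rule, we obtain

$$\mathbb E\,D(Q_j\|P_j^w)=\sum_{i=0}^{w-1}(d_{j+i}-d_j)\le\frac{w\rho}{N}\le\frac{2k^2\ell^2\rho}{\eta M}\le\frac{2k^2\delta}{\eta}.$$

By the inequalities of Pinsker and Jensen, the expected total variation distance between $Q_j$ and $P_j^w$ is at most $k(\delta/\eta)^{1/2}$.

*Step 3: two approximations to one empirical distribution.* Divide $Y_{j+1},\ldots,Y_{j+w}$ into $k$ consecutive groups of size $\ell$, and let $\tilde G$ be the empirical distribution function of $S$ on these groups. Condition on $Y_1,\ldots,Y_j$ and apply (12) under $P_j^w$. Since the supremum distance lies in $[0,1]$, Step 2 gives

$$\mathbb E\|\tilde G-G_{P_j}\|\le2k^{-1/2}+k(\delta/\eta)^{1/2}.$$

On the other hand, a uniformly random permutation of $Y$ changes neither its law nor the value of $\hat G$. Since $M\ge2w\ge(k+1)\ell$, Lemma 1 gives $\mathbb E\|\tilde G-\hat G\|\le2/q$. Together with (13), these bounds yield

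$$\mathbb E\|\hat G-G_{P_j}\|\le4/q+k(\delta/\eta)^{1/2}<\epsilon\eta.\tag{15}$$

*Step 4: contradiction.* By (14) and Markov's inequality, $D(P_j\|F)\le\rho$ with probability at least $\eta$. On that event $G_{P_j}\in\mathcal G(\rho)$, and hence $\|\hat G-G_{P_j}\|>\epsilon$, because $Y\in E$ almost surely. This contradicts (15). ∎

### A.3. Proofs of Theorem 2 and Proposition 1

Under the conditions of Theorem 2,

$$\ell(1+2\ell r)/M=\ell/M+2(\ell/M)^2\log B\to0.$$

So Theorem 1 eventually applies, with any fixed tolerance, to all $\rho\le2r$.

Apply Theorem 1(ii) with tolerance $\epsilon/4$ and $\rho=(1+\epsilon)r$. A union bound shows that assertion (ii) fails with probability at most

$$B\cdot B^{-(1-\epsilon/4)(1+\epsilon)}\le B^{-\epsilon/2}.$$

For assertion (i), take the net of Lemma 2 with $\rho=(1-\epsilon)r$. Since $\ell r\le\log B$, its size is bounded by a power of $B$ that depends only on $\epsilon$. By Theorem 1(i), a given block estimate is within $\epsilon/2$ of a given member of the net with probability at least

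$$\tfrac14B^{-(1+\epsilon/2)(1-\epsilon)}\ge\tfrac14B^{-1+\epsilon/2}.$$

The blocks are independent, so all of them miss that member with probability at most $\exp(-B^{\epsilon/2}/4)$. A union bound over the net proves (i). None of these bounds depends on $S$ or $F$. ∎

For Proposition 1, take an integer $K\ge\max(2,2/a)$. Let $F$ be uniform on $K\ell^2$ points, and let $S$ be the indicator that its arguments contain a tie. By Maclaurin's inequality, the probability of no tie among distributions on these points is largest for the uniform one. So, for all $P\ll F$,

$$G_P(0)\le\prod_{i<\ell}\Big(1-\frac{i}{K\ell^2}\Big)\le e^{-1/(4K)}.$$

Since $M\le K\ell^2/2$, a block contains no tie with probability at least $\exp\{-M^2/(K\ell^2)\}\ge B^{-1/2}$. With probability tending to one some block has no tie, and then $\hat G_b(0)=1$. Take $\epsilon=1-e^{-1/(4K)}$. ∎

### A.4. Two lemmas on means

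**Lemma 3.** *Fix $\Lambda$ and $v\in\mathbb R^d$. For all large $k$ and each $F\in\mathcal F_\Lambda$, there is a $P\in\mathcal F_{2\Lambda}$ with mean $\mu+k^{-1/2}v$, covariance matrix $\Sigma+o(1)$ and $D(P\|F)=O(k^{-1})$. These statements are uniform in $F$.*

**Proof.** Let $\xi=(X-\mu)\mathbf 1\{|X-\mu|\le t\}$ and $\Gamma=\mathbb E_F\xi\xi^T$. The norm of $\Sigma-\Gamma$ is at most $16\Lambda/t^2$. We may thus fix $t$, depending only on $\Lambda$, so that the eigenvalues of $\Gamma$ are at least $(2\Lambda)^{-1}$. Put

$$dP/dF=1+k^{-1/2}(\xi-\mathbb E_F\xi)^T\Gamma^{-1}v.$$

This density is uniformly $1+O(k^{-1/2})$, and it shifts the mean by exactly $k^{-1/2}v$. The remaining claims follow, since $D(P\|F)\le\mathbb E_F(dP/dF-1)^2$. ∎

**Lemma 4.** *Assume (6) and (7). Let $F_n$ satisfy $\mathbb E|X|^4\le\Lambda$, with means tending to $\mu$ and covariance matrices tending to $\Sigma$. Let $D(P_n\|F_n)\le2r$, and let $P_n'$ be the law of $X\mathbf 1\{|X|\le m^{1/3}\}$ under $P_n$. Then samples of size $\ell$ from $P_n$ and $P_n'$ can be coupled to agree with probability tending to one. The mean $\mu_n'$ of $P_n'$ tends to $\mu$ and, under $P_n'$,*

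$$m^{1/2}(\bar X_m-\mu_n')\to N(0,\Sigma)\text{ in law},\quad \hat\Sigma_m=\Sigma+o_p(1),\quad \bar X_\ell-\mu_n'=O_p(\ell^{-1/2}).\tag{16}$$

**Proof.** Apply (10) with $f=\frac13(\log m)\mathbf 1\{|X|>m^{1/3}\}$. Since $F_n(|X|>m^{1/3})\le\Lambda m^{-4/3}$, we obtain

$$P_n(|X|>m^{1/3})\le3(2r+\Lambda/m)/\log m=o(\ell^{-1}),$$

using $mr\to\infty$ and (7). This proves the coupling statement.

Now let $f$ be a monomial of degree one or two in the truncated variable. It is bounded by $b=m^{2/3}$, and its variance under $F_n$ is bounded. Apply (10) to $\pm(f-\mathbb E_{F_n}f)/(2b)$, and use $e^u\le1+u+u^2$ for $|u|\le1$. This gives

$$|\mathbb E_{P_n}f-\mathbb E_{F_n}f|\le4br+\operatorname{Var}_{F_n}(f)/(2b)\to0,$$

because $r=o(m^{-1}\log m)$. Truncation changes the first two moments of $F_n$ by $o(1)$, so the mean and covariance matrix of $P_n'$ tend to $\mu$ and $\Sigma$.

Lindeberg's condition holds because the variables are bounded by $m^{1/3}$. The sample second moments have variance $O(m^{-1/3})$. Chebyshev's inequality gives the last two statements of (16). ∎

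### A.5. Proof of Theorem 3

In sampling from $P$ we have the identity

$$S=\frac{\hat\theta_m-\theta(P)}{\hat s_m}-\frac{\hat\theta_\ell-\theta(P)}{\hat s_m}.\tag{17}$$

For (i), it follows from (8) and (17) that $G_{F_m}$ converges weakly to $J$. Let $x<J^{-1}(\alpha)$ be a continuity point of $J$, so that $J(x)<\alpha$. Corollary 1(i), for data from $F$, gives $F^n(\hat c_n\le x)\to0$. As $D(F_n^n\|F^n)=O(1)$, (11) gives $F_n^n(\hat c_n\le x)\to0$. The coverage under $F_n$ is therefore at least $H_{n,F_n}(x)-o(1)$, which tends to $J(x)$. Letting $x$ increase to $J^{-1}(\alpha)$ proves (i).

For (ii), note that (8) holds uniformly over the ball of radius $2r$, since it holds along every sequence. By (17), for large $n$, all $P$ in this ball and all $x$,

$$H_{m,P}(x-\epsilon)-\epsilon/2\le G_P(x)\le H_{m,P}(x+\epsilon)+\epsilon/2.$$

Suppose that both assertions of Theorem 2 hold with tolerance $\epsilon/2$. If $x=c_m((1+\epsilon)r,\alpha+\epsilon)+\epsilon$ is finite, then $G_P(x)\ge\alpha+\epsilon/2$ whenever $D(P\|F)\le(1+\epsilon)r$. Thus $\hat G_b(x)\ge\alpha$ for every $b$, which gives the upper bound.

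If $D(P\|F)\le(1-\epsilon)r$, then for some $b$ we have $G_P(\hat c_n)\ge\hat G_b(\hat c_n)-\epsilon/2\ge\alpha-\epsilon/2$. Hence $H_{m,P}(\hat c_n+\epsilon)\ge\alpha-\epsilon$, which gives the lower bound.

For (iii), take any sequence with $D(P_n\|F)\le2r$. By (11), the events in (9) for $k=m$ and $k=\ell$ have probability $O\{(\ell r+1)/\log m\}=o(1)$ under $P_n$. Writing $\bar\psi_k$ for the sample mean of the $\psi(X_i)$, we have under $P_n$ that

$$S=\{m^{1/2}(\bar\psi_m-\bar\psi_\ell)+o_p(1)\}/\{\sigma+o_p(1)\}.$$

Divergence does not increase under the map $\psi$, so Lemma 4 applies to the laws of $\psi(X)$. It shows that $G_{P_n}$ converges weakly, and hence uniformly, to $\Phi$. The sequence was arbitrary, so $\sup_{G\in\mathcal G(2r)}\|G-\Phi\|\to0$. Theorem 2(ii) completes the proof. ∎

### A.6. Proof of Theorem 4

We first note that $J_{h,e}$ is weakly continuous on the set of pairs $(h,e)$ that arise in (C1). Suppose that such pairs $(h^t,e^t)$ converge to $(h,e)$ as $t\to\infty$ through the integers. Metrize the compact space of pairs. For each $t$, choose $k_t\ge t$ and $P_t\in\mathcal F$ such that $(k_t^\gamma\kappa(P_t),\nu(P_t))$ is within $1/t$ of $(h^t,e^t)$, and $H_{k_t,P_t}$ is within Lévy distance $1/t$ of $J_{h^t,e^t}$. Applying (C1) to this sequence shows that $J_{h^t,e^t}\to J_{h,e}$ weakly.

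If the theorem were false, there would be a subsequence and distributions $F_n\in\mathcal F_0$ along which the coverage has a limit below $\alpha$. Passing to a further subsequence, we may assume that

$$n^\gamma\kappa(F_n)\to h,\qquad m^\gamma\kappa(F_n)\to h',\qquad\nu(F_n)\to e.$$

Since $m/n\to0$, we have $h_i'=0$ when $h_i$ is finite. When $h_i$ is infinite, $h_i'$ is zero or has the sign of $h_i$.

For a positive integer $t$, put $v_i=h_i$ if $h_i$ is finite, and $v_i=\pm t$ if $h_i=\pm\infty$. Condition (C3), with $k_n=m$, supplies $P_n\in\mathcal F$ such that $mD(P_n\|F_n)=O(1)$, $\nu(P_n)\to e$ and $m^\gamma\kappa(P_n)\to h^t=h'+v$. By (C1), (C2) and (17), $G_{P_n}\to J_{h^t,e}$ weakly. Also $h^t\to h$ as $t\to\infty$.

Let $x<J_{h,e}^{-1}(\alpha)$ be a continuity point of $J_{h,e}$, and fix $t$ so large that $J_{h^t,e}(x)<\alpha$. Then $\limsup G_{P_n}(x)<\alpha$, and Corollary 1(i) shows that $\hat c_n>x$ with probability tending to one under $F_n$. By (C1) with $k_n=n$, the limiting coverage is at least $J_{h,e}(x)$. Letting $x$ increase to $J_{h,e}^{-1}(\alpha)$ gives a contradiction. ∎

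### A.7. Proof of Theorem 5

*Limit laws.* Let $k\to\infty$, and consider distributions with means $\mu_n\to\mu$. Suppose that $Z_n=k^{1/2}(\bar X_k-\mu_n)$ converges in law to $N(0,\Sigma)$ and that $\hat\Sigma_k=\Sigma+o_p(1)$, with $\Sigma$ nonsingular. Put $u_n=k^{1/2}\nabla g(\mu_n)$ and $A=\nabla^2g(\mu)$. Taylor expansion gives

$$k\{\hat\theta_k-g(\mu_n)\}=u_n^TZ_n+\tfrac12Z_n^TAZ_n+o_p(1),\qquad k^{1/2}\nabla g(\bar X_k)=u_n+AZ_n+o_p(1).\tag{18}$$

If $|u_n|\to\infty$, divide both expressions by $|u_n|$ and pass to subsequences along which $u_n/|u_n|$ converges. This shows that the root is asymptotically standard normal. If $u_n\to u\in\mathbb R^d$, then $\nabla g(\mu)=0$, so $A$ is nonsingular, and the root converges to $W_h$ with $h=A^{-1}u$.

In both cases $k\hat s_k/(1+|u_n|)$ is bounded away from zero and infinity in probability. If $k=m$ and $\bar X_\ell-\mu_n=O_p(\ell^{-1/2})$, then

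$$m\{\hat\theta_\ell-g(\mu_n)\}=O_p\{(m/\ell)^{1/2}|u_n|+m/\ell\},$$

so that (8) holds.

These conclusions apply, along subsequences, to any sequence in $\mathcal F_{2\Lambda}$ and to the truncated distributions of Lemma 4. With (17), they give the following statement.

(∗) If $F_n\in\mathcal F_\Lambda$ and $D(P_n\|F_n)\le2r$, every subsequence has a further subsequence along which $G_{P_n}$ converges weakly. The limit is either $\Phi$ or a law $J_h$ as in (2), formed at the limiting mean and covariance matrix of $F_n$. The second case occurs only if that mean is a critical point.

*Part (i).* The means of $\mathcal F_{2\Lambda}$ lie in a compact ball. Critical points are isolated, so the ball contains only finitely many, say $z_1,\ldots,z_s$. If there are none, apply Theorem 4 with $\kappa=0$ and constant $\nu$.

Otherwise choose $\delta>0$ such that the $z_i$ are more than $4\delta$ apart, and fix $i$. Let $\mathcal F_0$ consist of the members of $\mathcal F_\Lambda$ with $|\mu-z_j|\ge2\delta$ for all $j\ne i$. Let $\mathcal F$ consist of the members of $\mathcal F_{2\Lambda}$ with $|\mu-z_j|\ge\delta$ for all $j\ne i$. Take $\gamma=1/2$, $\kappa=\mu-z_i$ and $\nu=\Sigma$.

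On $\mathcal F$, $|\nabla g(\mu)|$ is at least a positive constant times $|\mu-z_i|$. So (C1) holds, with limit $J_h$ for finite $h$ and $\Phi$ otherwise. Each $J_h$ is continuous: squaring the equation $W_h=x$ gives a polynomial equation in $Z$ whose leading term $(Z^TAZ)^2/4$ is not identically zero. Condition (C2) was shown above, and Lemma 3 gives (C3). The $s$ classes $\mathcal F_0$ cover $\mathcal F_\Lambda$, so Theorem 4 proves (i).

*Part (ii).* By (∗), there is an $x_0$ such that $G_P(-x_0)\le\alpha/2$ and $G_P(x_0)\ge(1+\alpha)/2$ for all large $n$, all $F\in\mathcal F_\Lambda$ and all $P$ with $D(P\|F)\le2r$. Otherwise we could select a sequence with no tight subsequence. Theorem 2(ii) now shows that $|\hat c_n|\le x_0$ with probability tending to one, uniformly in $F$. By (18), $\hat s_n=O_p(n^{-1/2}|\nabla g(\mu)|+n^{-1})$ uniformly, and (ii) follows.

*Part (iii).* Here every limit in (∗) is $\Phi$. Theorem 2(ii) gives $\max_b\|\hat G_b-\Phi\|=o_p(1)$, and the root is asymptotically standard normal.

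*Part (iv).* Put $J_\infty=\Phi$. By (2), the map $h\mapsto J_h$ is weakly continuous on the one-point compactification of $\mathbb R^d$. Since each $J_h$ is continuous, the map is also continuous in the supremum norm. Its image is compact, and hence tight and equicontinuous. It follows that $c^*$ is finite and that $\inf_hJ_h(c^*)=\alpha$.

Write $y=h+Z$. Then

$$W_h=\frac{y^TAy-h^TAh}{2(y^TA\Sigma Ay)^{1/2}}$$

is an even continuous function of $y\ne0$. Its range is an interval, even when $d=1$, and $y$ has a positive density. So $J_h$ is strictly increasing wherever $0<J_h<1$.

For $x>c^*$, compactness now gives $\min_hJ_h(x)>\alpha$, the minimum including $h=\infty$. By (∗) and Corollary 1(ii), $\mathbb P_F(\hat c_n\le x)\to1$. For $x<c^*$, choose a finite $h$ with $J_h(x)<\alpha$. Lemma 3, with $k=m$ and $v=h$, gives $P_n$ such that $mD(P_n\|F)=O(1)$ and $G_{P_n}\to J_h$. By Corollary 1(i), $\mathbb P_F(\hat c_n>x)\to1$.

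Thus $\hat c_n\to c^*$ in probability under $F$, and by (11) also under the sequences $F_n$ in the statement. Their covariance matrices tend to $\Sigma$, by Pinsker's inequality and the bound on fourth moments. The root therefore converges to $W_h$, and the coverage to $J_h(c^*)$. Lemma 3, with $k=n$, shows that every $h$ occurs. ∎

### A.8. Proof of Corollary 2

The statements that $\Delta_n=o_p(1)$ follow from $\max_b\|\hat G_b-\Phi\|=o_p(1)$, proved in A.5 and A.7.

Suppose that $mD(P_n\|F)=O(1)$ and that $G_{P_n}$ has a continuous weak limit $J$. The convergence is then uniform, and Theorem 2(i) gives $\min_b\|\hat G_b-J\|=o_p(1)$. Applying this to two sequences proves the rest of (i).

At a critical point, the same argument and Lemma 3 give $\Delta_n\ge\|J_0-J_h\|-o_p(1)$ for every $h$. Letting $|h|\to\infty$ gives $\Delta_n\ge\|J_0-\Phi\|-o_p(1)$. By the Cauchy–Schwarz inequality, $|W_0|\le|\Sigma^{-1/2}Z|/2$, so $J_0(x)\ge\mathbb P(\chi_d^2\le4x^2)$ for $x>0$. Hence $\|J_0-\Phi\|\ge a_d$. Finally, $a_d>0$ because $\mathbb P(\chi_d^2>4x^2)=o\{1-\Phi(x)\}$ as $x\to\infty$. ∎
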